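\documentclass[oribibl]{llncs}
\usepackage{amsmath}

\newtheorem{observation}{Observation}

\begin{document}

\title{Optimal Ad Allocation with Brand Effects at the Cost of Sorting, and with Logit Externalities in Near-Linear Time at Polynomial Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
This paper gives fast exact algorithms for allocating $s$ positions among $m$ advertisers in the click models of Hummel and McAfee.  When brand and non-brand ads respond differently to position and there are no externalities, we maximize welfare in $O(m + s \log s)$ operations on arbitrary real data.  This is optimal, and the best previous bound we know of is at least quadratic in $s$.  When the ads also impose logit externalities on one another and the data have polynomial precision, the cost grows by one logarithmic factor.  For data of such precision we also handle any number of ad types, with externalities, in expected time nearly linear in the size of the input.  Finally, without externalities we compute all VCG payments within the same bounds, while with externalities exact VCG payments require $s^{2-o(1)}$ time unless the 3SUM conjecture fails.
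\end{abstract}

\section{Introduction}

Search engines and content feeds sell advertising positions in auctions that must be resolved while a page is loading.  If the probability of a click is the product of a term for the ad and a term for the position, as in \cite{Edelman07} and \cite{Varian07}, this is easy to do.  The auctioneer selects the $s$ best of the $m$ ads and sorts them, which takes $O(m + s \log s)$ operations.

Hummel and McAfee \cite{Hummel14} study two departures from this assumption.  In the first, the ads impose externalities on one another, so that every click probability is divided by a term that grows with the overall quality of the ads on the page.  Their Theorem 3 shows that bisection on the level of welfare finds the optimal allocation, provided that all ads respond to position in the same way.  In the second there are no externalities, but brand and non-brand ads lose clicks at different rates as they move down the page.  For this model they search over all sets of positions that might hold brand ads, and their Theorem 6 shows that the fast alternative, greedy ranking, can forfeit half of the optimal welfare.

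Must an auctioneer who wants to account for both effects give up either speed or efficiency?  This paper shows that little speed and no efficiency need be lost.  We extend Theorem 3 of \cite{Hummel14} to a model with externalities and $T$ types of ads, each with its own response to position.  When the data have polynomial precision, we find an exactly optimal allocation in expected time nearly linear in $m + Ts$, which is the size of the input.

Our sharpest results are for the two types in \cite{Hummel14}, where the algorithm is deterministic and elementary.  Without externalities it uses $O(m + s \log s)$ operations on arbitrary real data, so full efficiency costs asymptotically no more than greedy ranking.  With externalities the cost is multiplied by a logarithm of $s$ and the precision.  The algorithm makes $O(\log s)$ passes down the page.  Each pass takes linear time and halves our uncertainty about the number of brand ads above every position.

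We also consider pricing.  Without externalities, all Vickrey--Clarke--Groves (VCG) payments can be computed within the same bounds as the allocation.  With externalities, exact VCG payments require $s^{2-o(1)}$ time under the 3SUM conjecture, even for one type of ad.

The closest earlier work is \cite{Colini20}, which treats $T$ types without externalities and computes the allocation and the VCG payments in time $O(s^{2}(T + \log s))$ once the best $s$ ads of each type are known.  We know of no earlier exact algorithm that is subquadratic in $s$, even for two types.  The externalities in \cite{Hummel14} have the multinomial logit form, and for one type \cite{Abeliuk16} gives a polynomial algorithm based on $O(m^{2})$ candidate assortments.  Near-linear bounds for one type follow by combining sorting with standard techniques (\cite{Megiddo83} and \cite{Radzik92}), so we claim no novelty for allocation in that case.  Logit models with arbitrary position effects are solved by linear programming in \cite{Balseiro25} and \cite{Davis13}, and by a sequence of bipartite matchings in \cite{Chen26}.  These models are more general than ours, but the methods work with all $ms$ pairs of an ad and a position.

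Our methods also draw on several ideas from optimization.  The dynamic program that underlies our passes is a discrete form of the one that \cite{Agarwal10} uses for Lipschitz isotonic regression with squared loss.  Solving successively finer approximations with the help of a proximity bound follows \cite{Hochbaum90}, and the exchange argument behind our bound is of a kind familiar from \cite{Murota03}.  Our contribution here is a way to build the approximation while the dynamic program runs, so that a pass takes linear time for arbitrary concave objectives.  We treat externalities by the method of \cite{Dinkelbach67}, as analyzed in \cite{Radzik92}.  For more than two types we reduce the problem to flows on a sparse network and apply the algorithms of \cite{Brand23} and \cite{Wice26}.

\section{Model of Externalities and Brand Effects}\label{s:model}

An auctioneer has $s \geq 2$ positions and $m \geq s$ advertisers.  Advertiser $i$ has a bid per click $b_{i} \geq 0$, a quality $q_{i} \geq 0$, and a type $\tau(i) \in \{1, \ldots, T\}$, and every type has at least one advertiser.  Type $t$ has position weights $n_{t,1} \geq \cdots \geq n_{t,s} \geq 0$.  An \emph{allocation} $\sigma$ places distinct advertisers $\sigma(1), \ldots, \sigma(s)$ in the $s$ positions.  If positions may be left empty, we add $s$ ads of quality zero.

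Given $\sigma$, write $w_{j} = q_{\sigma(j)} n_{\tau(\sigma(j)),j}$.  The ad in position $j$ is clicked with probability $\nu w_{j} / (1 + \lambda \sum_{l} w_{l})$, where $\lambda \geq 0$ and $\nu > 0$.  Since $\nu$ only rescales welfare and payments, we set $\nu = 1$.  An allocation is \emph{optimal} if it maximizes the welfare
\[
S(\sigma) = \frac{A(\sigma)}{D(\sigma)}, \qquad A(\sigma) = \sum_{j=1}^{s} b_{\sigma(j)} w_{j}, \qquad D(\sigma) = 1 + \lambda \sum_{j=1}^{s} w_{j}.
\]
The case $T = 1$ is the model of Theorem 3 in \cite{Hummel14}, and the case $T = 2$, $\lambda = 0$ is the model of brand effects in that paper.

We say that the data have \emph{precision} $U$, for an integer $U \geq 2$, if $\lambda$ and all $b_{i}$, $q_{i}$, and $n_{t,j}$ are multiples of $1/U$ in $[0,U]$.  The precision is polynomial if $U = m^{O(1)}$.  For data of precision $U$, time is the number of operations on words of $O(\log (mU))$ bits.  For real data, each arithmetic operation or comparison takes unit time.

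\section{General Results}\label{s:general}

Our main result is the following theorem, which is proved in this section and the next two:

\begin{theorem}\label{t:main}  An optimal allocation can be computed within the following bounds.

(a)  If $T \leq 2$ and $\lambda = 0$, deterministic time $O(m + s \log s)$ suffices for arbitrary real data.  This is optimal among algebraic computation trees.

(b)  If $T \leq 2$ and the data have precision $U$, deterministic time $O((m + s \log s) \log (sU))$ suffices, with or without externalities.

(c)  If $T$ is arbitrary and the data have precision $U$, expected time $(m + Ts) \log^{O(1)}(mU)$ suffices, as does deterministic time $(m + Ts)^{1+o(1)} \log^{O(1)} U$, with or without externalities.
\end{theorem}

We start with two reductions.  Given real scores $v_{i}$ of either sign, the \emph{linear problem} is to find an allocation that maximizes $\sum_{j} v_{\sigma(j)} n_{\tau(\sigma(j)),j}$.  When $\lambda = 0$, welfare maximization is the linear problem with $v_{i} = b_{i} q_{i}$.  In general, as in \cite{Hummel14}, let $\phi(S)$ be the value of the linear problem with scores $v_{i} = q_{i}(b_{i} - \lambda S)$.  Then
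\begin{equation}\label{eq:root}
\phi(S) - S = \max_{\sigma} \, \{A(\sigma) - S D(\sigma)\}.
\end{equation}
The right side is continuous and strictly decreasing in $S$, and its root is the optimal welfare.  A standard analysis shows that few evaluations are needed to find this root exactly:

\begin{observation}\label{o:ratio}  For data of precision $U$, an optimal allocation can be found by solving $O(\log (sU))$ linear problems, with $O(m)$ additional time for each.  The scores and position weights in these problems can be taken to be integers of magnitude $(sU)^{O(1)}$.
\end{observation}

Proofs that do not appear in the text are given in the appendix.  The second reduction removes the individual ads from the linear problem.  Let $m_{t}$ be the smaller of $s$ and the number of ads of type $t$, and let $v_{t,1} \geq \cdots \geq v_{t,m_{t}}$ be the highest scores of that type.  Define
\[
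V_{t}(r) = v_{t,1} + \cdots + v_{t,r}, \qquad d_{t,j} = n_{t,j} - n_{t,j+1} \geq 0,
\]
where $V_{t}(0) = 0$ and $n_{t,s+1} = 0$.  Each $V_{t}$ is concave.  By linear-time selection \cite{Blum73} followed by sorting, all of these numbers can be tabulated in time $O(m + Ts \log s)$.

A \emph{layout} assigns a type to every position.  We write $x_{t,j}$ for the number of positions among the first $j$ that have type $t$, and call the layout \emph{feasible} if $x_{t,s} \leq m_{t}$ for every $t$.  The feasible layouts are exactly those that arise from allocations.

\begin{observation}\label{o:prefix}  Among the allocations with a given feasible layout, the largest value in the linear problem is
\begin{equation}\label{eq:prefix}
\sum_{t=1}^{T} \sum_{j=1}^{s} d_{t,j} V_{t}(x_{t,j}).
\end{equation}
It is attained by filling the positions of each type with the best ads of that type in order of score.
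\end{observation}

\begin{proof}  Substitute $n_{t,l} = \sum_{j \geq l} d_{t,j}$ into the objective.  The coefficient of $d_{t,j}$ is then the total score of the $x_{t,j}$ ads of type $t$ in the first $j$ positions.  This is at most $V_{t}(x_{t,j})$, and the stated allocation gives equality for all $t$ and $j$.  \qed
\end{proof}

That ads should be ranked within each type is Observation 1 of \cite{Hummel14}.  What we will exploit is the form of (\ref{eq:prefix}), which has only $Ts$ terms, each concave in a single count.

\section{Optimal Allocation with Two Types}\label{s:two}

With two types, a layout is determined by the number $x_{j}$ of brand ads in the first $j$ positions.  Call a sequence $x = (x_{0}, \ldots, x_{s})$ a \emph{path} if $x_{0} = 0$ and $x_{j} - x_{j-1} \in \{0,1\}$ for all $j$, and say that it \emph{rises} at $j$ if this difference is one.  We consider the problem of maximizing
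\[
G(x) = \sum_{j=1}^{s} g_{j}(x_{j})
\]
over all paths, where $g_{j}$ is any concave function on $\{0, \ldots, j\}$.  Thus the increments $\delta_{j}(r) = g_{j}(r) - g_{j}(r-1)$ are non-increasing in $r \in \{1, \ldots, j\}$.

There are about $s^{2}/2$ increments, so we cannot afford to read them all.  We first show that if each increment is replaced by a nearby one, the resulting errors do not accumulate down the page.  Given integer bounds $0 \leq \underline{x}_{j} \leq \overline{x}_{j} \leq j$, call a path \emph{admissible} if $\underline{x}_{j} \leq x_{j} \leq \overline{x}_{j}$ for all $j$.

\begin{observation}\label{o:proximity}  Suppose that some maximizer of $G$ is admissible, and let $h \geq 0$ be an integer.  For each $j$, let $\tilde{g}_{j}$ be a function on $\{\underline{x}_{j}, \ldots, \overline{x}_{j}\}$ whose increments satisfy
\[
\tilde{g}_{j}(r) - \tilde{g}_{j}(r-1) = \delta_{j}(\rho_{j}(r))
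\]
for some $\rho_{j}(r) \in \{1, \ldots, j\}$ with $|\rho_{j}(r) - r| \leq h$.  If $z$ maximizes $\sum_{j} \tilde{g}_{j}(z_{j})$ among admissible paths, then some maximizer $x$ of $G$ has $|x_{j} - z_{j}| \leq h$ for all $j$.
\end{observation}

\begin{proof}  Among the admissible maximizers of $G$, choose $x$ to minimize $\sum_{j} |x_{j} - z_{j}|$.  Suppose that $\max_{j} (z_{j} - x_{j}) \geq h + 1$.  Let $J$ be the set of indices that attain this maximum and let $e$ be its indicator vector.  Note that $0 \notin J$.

We claim that $x + e$ and $z - e$ are paths.  Their steps differ from those of $x$ and $z$ only where exactly one of $j-1$ and $j$ is in $J$.  If $j \in J$ and $j - 1 \notin J$, then $z - x$ increases at $j$, so $z$ rises and $x$ does not.  If $j - 1 \in J$ and $j \notin J$, then $x$ rises and $z$ does not.  In either case the modification exchanges the two steps, which proves the claim.  Both new paths lie between $x$ and $z$, so they are admissible.

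Comparing $z$ with $z - e$ gives $\sum_{j \in J} \delta_{j}(\rho_{j}(z_{j})) \geq 0$.  For $j \in J$ we have $\rho_{j}(z_{j}) \geq z_{j} - h \geq x_{j} + 1$, and hence
\[
G(x + e) - G(x) = \sum_{j \in J} \delta_{j}(x_{j} + 1) \geq \sum_{j \in J} \delta_{j}(\rho_{j}(z_{j})) \geq 0.
\]
So $x + e$ is an admissible maximizer that is closer to $z$, a contradiction.

If instead $\max_{j} (x_{j} - z_{j}) \geq h + 1$, define $J$ and $e$ from this maximum.  As before, $x - e$ and $z + e$ are admissible paths.  Now $\rho_{j}(z_{j} + 1) \leq x_{j}$ for $j \in J$, so
\[
G(x) - G(x - e) = \sum_{j \in J} \delta_{j}(x_{j}) \leq \sum_{j \in J} \delta_{j}(\rho_{j}(z_{j} + 1)) \leq 0,
\]
and we reach the same contradiction.  \qed
\end{proof}

We now describe one \emph{pass} of the algorithm.  Its input is a path $y$ and an integer $W \geq 1$ such that some maximizer of $G$ is within $W$ of $y$ in every coordinate.  Let $B = \lceil W/2 \rceil$.

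The pass keeps a set of \emph{accepted} positions and a list of undecided positions, both initially empty.  Each entry of the list carries a value.  The \emph{rank} of the $k^{th}$ entry is $k$ plus the number of accepted positions.  The list is divided into consecutive non-empty \emph{blocks}.  Within a block the order is by decreasing value, with ties broken in favor of the earlier position, but the algorithm never sorts a block.  It stores only the unordered entries, their number, their smallest value, and a common offset, so that it can add the same amount to all values in a block in constant time.  For $j = 1, \ldots, s$, round $j$ of the pass consists of these steps:

(1)  Insert position $j$, with value $0$, into the first block whose smallest value is at most $0$.  If there is no such block, insert it into the last block.  If the list is empty, start a new block.

(2)  If this block now has $B + 1$ entries, use median selection to split it into two consecutive blocks of sizes $\lfloor (B+1)/2 \rfloor$ and $\lceil (B+1)/2 \rceil$.

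(3)  While the first block has only ranks at most $y_{j} - W$, remove it and accept its positions.  While the last block has only ranks greater than $y_{j} + W$, remove it and discard its positions.

(4)  For each remaining block, add $\delta_{j}(\rho)$ to all of its values, where $\rho$ is the smallest rank in the block.

After round $s$, the pass returns the path that rises exactly at the accepted positions and at the positions in the list that have positive value.  Repeating such passes solves the problem:

\begin{theorem}\label{t:path}  Suppose that each $g_{j}$ is concave and that any increment $\delta_{j}(r)$ can be computed in constant time.  Then a pass takes time $O(s)$, and some maximizer of $G$ is within $B - 1$ of its output in every coordinate.  Consequently a maximizer of $G$ can be found in time $O(s \log s)$.
\end{theorem}

\begin{proof}  We show that the pass exactly solves a problem of the form in Observation \ref{o:proximity}.  Let $\underline{x}_{j}$ be the number of accepted positions after round $j$, let $\overline{x}_{j}$ be this number plus the length of the list, and put $\underline{x}_{0} = \overline{x}_{0} = 0$.  For $\underline{x}_{j} < r \leq \overline{x}_{j}$, let $\rho_{j}(r)$ be the smallest rank in the block that contains rank $r$ after round $j$.  Then $|\rho_{j}(r) - r| \leq B - 1$.  Define $\tilde{g}_{j}$ by $\tilde{g}_{j}(\underline{x}_{j}) = 0$ and the increments $\delta_{j}(\rho_{j}(r))$.  These objects depend on the run of the algorithm, which does no harm because Observation \ref{o:proximity} holds for every choice of them.

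First, the maximizer $x$ that is within $W$ of $y$ is admissible.  By step (3), either $\underline{x}_{j} = \underline{x}_{j-1}$ or $\underline{x}_{j} \leq y_{j} - W$.  Likewise, either $\overline{x}_{j} = \overline{x}_{j-1} + 1$ or $\overline{x}_{j} \geq y_{j} + W$.  Since $x_{j-1} \leq x_{j} \leq x_{j-1} + 1$, induction gives $\underline{x}_{j} \leq x_{j} \leq \overline{x}_{j}$.

Next let $F_{j}(r)$ be the maximum of $\sum_{l=1}^{j} \tilde{g}_{l}(z_{l})$ over admissible partial paths $(z_{0}, \ldots, z_{j})$ with $z_{j} = r$.  We claim that the following hold after round $j$:

(i)  The values are non-increasing along the list.

(ii)  For $\underline{x}_{j} \leq r \leq \overline{x}_{j}$, the partial path that rises at the accepted positions and at the entries of rank at most $r$ is admissible and attains $F_{j}(r)$.

(iii)  The entry of rank $r$ has value $F_{j}(r) - F_{j}(r-1)$.

These statements are trivial for $j = 0$.  Assume them for $j - 1$.  In step (1), all blocks before the chosen one have positive values and all blocks after it have values at most $0$, so (i) is preserved.  Steps (1) and (2) do not change the relative order of the old entries.  Let $p$ be the rank of the new entry.  The old entries before it have values at least $0$, and those after it have values at most $0$.  Take $F_{j-1}$ to be $-\infty$ outside its range.  Then (iii) implies, for $\underline{x}_{j-1} \leq r \leq \overline{x}_{j-1} + 1$, that
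\[
H(r) \equiv \max \{F_{j-1}(r), F_{j-1}(r-1)\} =
\begin{cases}
F_{j-1}(r) & \text{if } r < p, \\
F_{j-1}(r-1) & \text{if } r \geq p.
\end{cases}
\]
Thus the increments of $H$ are those of $F_{j-1}$ with a zero inserted at rank $p$, which are exactly the values now in the list.  Moreover, $H(r)$ is attained by following the old path for $r$ and not rising at $j$ if $r < p$, and by following the old path for $r - 1$ and rising at $j$ if $r \geq p$.  In both cases this is the path described in (ii).

Step (3) restricts $r$ to $\{\underline{x}_{j}, \ldots, \overline{x}_{j}\}$, and it changes neither the remaining ranks nor the paths for these values of $r$.  On this range $F_{j} = H + \tilde{g}_{j}$, which gives (ii).  Step (4) adds the increments of $\tilde{g}_{j}$ to the values, which gives (iii).  It adds the same amount throughout a block and weakly smaller amounts to later blocks, so it preserves both the order within blocks and (i).  This proves the claim.

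By (i) and (iii), $F_{s}$ is largest when $r$ is $\underline{x}_{s}$ plus the number of positive values.  By (ii), the output therefore maximizes $\sum_{j} \tilde{g}_{j}$ among admissible paths, and Observation \ref{o:proximity} shows that it is within $B - 1$ of a maximizer of $G$.

We turn to the running time.  A block produced by a split has at least $B/2$ entries, and it can only grow until it is itself split or removed.  Any other block is the only block in the list.  After step (3), every block contains one of the $2W$ ranks in $(y_{j} - W, y_{j} + W]$, so every block but the first and last lies inside this interval.  As $B/2 \geq W/4$, at most ten blocks remain.  A round thus takes constant time apart from splitting and removing blocks.  Each position is removed at most once.  A split takes time $O(B)$ by \cite{Blum73}, and a block receives at least $B/2$ insertions between its creation and its split.  The pass therefore takes time $O(s)$.

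Finally, start with any path $y$ and with $W = s$.  If $B = 1$, the output of the pass maximizes $G$.  Otherwise repeat with this output in place of $y$ and with $B - 1 < W/2$ in place of $W$.  There are $O(\log s)$ passes.  \qed
\end{proof}

It remains to express the auction in this form, taking care that there may be fewer than $s$ ads of either type.

\begin{proof}[of Theorem \ref{t:main}(a) and (b)]  For $T = 1$, Observation \ref{o:prefix} already solves the linear problem, so let $T = 2$.  Extend each sorted list of scores to length $s$ by repeating its last score, which keeps $V_{1}$ and $V_{2}$ concave.  With $x_{j} = x_{1,j}$, expression (\ref{eq:prefix}) equals $G(x)$ for the concave functions
\[
g_{j}(r) = d_{1,j} V_{1}(r) + d_{2,j} V_{2}(j - r).
\]
By Observation \ref{o:prefix} applied to the extended lists, every path has $|G(x)| \leq M$, where $M = s \max_{t,r} |v_{t,r}| \max_{t} n_{t,1}$.  Now subtract the convex penalty
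\[
(2M + 1) \big( \max \{0, r - m_{1}\} + \max \{0, s - r - m_{2}\} \big)
\]
from $g_{s}(r)$.  A feasible layout exists because $m \geq s$, so every maximizer is now feasible.  All increments can be computed in constant time.  Theorem \ref{t:path} thus solves the linear problem in total time $O(m + s \log s)$.  This gives the upper bound in (a), and together with Observation \ref{o:ratio} it gives (b).

For the lower bound, give all ads quality one, the same strictly decreasing positive position weights, and distinct positive bids.  The unique optimal allocation lists the $s$ highest bids in order.  A computation tree therefore has at least $s!$ leaves, and so has depth $\Omega(s \log s)$.  If $m > s$ it must also read every bid, since an unread bid could be either the highest or the lowest.  \qed
\end{proof}

Greedy ranking must produce the same sorted list on these instances, so it is subject to the same lower bound.  Its possible loss of half the welfare therefore buys at most a constant factor in worst-case running time.

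\section{Optimal Allocation with Many Types}\label{s:many}

With more types a layout is no longer a single path, but it is a flow in a network with only $2Ts$ arcs.  We use two results about networks with $E$ arcs, $O(E)$ nodes, and integer capacities, costs, and demands of magnitude at most $C$, where $C \geq 2$.  An integral minimum-cost flow can be found deterministically in time $E^{1+o(1)} \log^{2} C$ \cite{Brand23}.  It can also be found in expected time $E \log^{O(1)}(EC)$, by Theorem 2.1 of the preprint \cite{Wice26}.

\begin{theorem}\label{t:flow}  A linear problem whose scores and position weights are integers of magnitude $(sU)^{O(1)}$ can be solved by $O(m + Ts \log s)$ preprocessing and $O(\log (sU))$ minimum-cost flow computations.  Each of these has $O(Ts \log s)$ arcs, has integer data of magnitude $(sU)^{O(1)}$, and can be set up in time linear in its size.
\end{theorem}

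\begin{proof}  Create a node with one unit of supply for each position $j$, and a node $(t,j)$ for each type and position.  Let $(t,s+1)$ denote a common sink with demand $s$.  Join $j$ to each $(t,j)$ by an arc with capacity one and profit zero.  Join $(t,j)$ to $(t,j+1)$ by an arc with capacity $m_{t}$ that earns $d_{t,j} V_{t}(r)$ when it carries $r$ units.  Integral flows correspond to feasible layouts: position $j$ sends its unit to its type, and the arc out of $(t,j)$ then carries $x_{t,j}$.  The total profit is (\ref{eq:prefix}).  So we must maximize $\sum_{e} f_{e}(x_{e})$ over integral flows, where each $f_{e}$ is concave and integer-valued.

Let $x$ be an integral flow, let $x^{*}$ be an optimal one, and let $\Delta$ be the difference in their profits.  For each arc $e$ and each sign, define
\[
\gamma_{e}^{\pm}(l) = f_{e}(x_{e} \pm l) - f_{e}(x_{e} \pm (l-1))
\]
for those $l \geq 1$ for which $x_{e} \pm l$ lies between zero and the capacity.  Both sequences are non-increasing.  Divide the indices of each sequence into the groups $\{1\}, \{2\}, \{3,4\}, \{5, \ldots, 8\}, \ldots$, truncating the last group if necessary.  Form an auxiliary network with one arc for each group, parallel to $e$ for the plus sign and opposite to $e$ for the minus sign.  The capacity of this arc is the size of the group, and its profit per unit is $\gamma_{e}^{\pm}$ at the largest index in the group.  There are $O(Ts \log s)$ such arcs.

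Consider an integral circulation in the auxiliary network that sends $k^{+}$ units parallel to $e$ and $k^{-}$ units opposite to $e$.  Its profit on these arcs is at most
\[
f_{e}(x_{e} + k^{+}) + f_{e}(x_{e} - k^{-}) - 2 f_{e}(x_{e}) \leq f_{e}(x_{e} + k^{+} - k^{-}) - f_{e}(x_{e}),
\]
where the inequality follows from concavity.  Adding the circulation to $x$ therefore gives a feasible flow and gains at least the profit of the circulation.

Now for each $e$ and each $1 \leq l \leq |x^{*}_{e} - x_{e}|$, send half a unit along the arc for the group that contains $\lceil l/2 \rceil$, using the sign of $x^{*}_{e} - x_{e}$.  This respects the capacities, and it is a circulation because its net flow is $(x^{*} - x)/2$.  The largest index in the group that contains $k$ is at most $2k - 1$, and $2 \lceil l/2 \rceil - 1 \leq l$.  So the half unit for $l$ earns at least $\gamma_{e}^{\pm}(l)/2$, and the whole circulation earns at least $\Delta/2$.

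The capacities are integers, so the best integral circulation also earns at least $\Delta/2$.  One minimum-cost flow computation thus reduces $\Delta$ by at least half.  Starting from any feasible layout, $\Delta$ is an integer of magnitude $(sU)^{O(1)}$, so it reaches zero after $O(\log (sU))$ computations.  \qed
\end{proof}

Combining Theorem \ref{t:flow} with Observation \ref{o:ratio}, we find an optimal allocation using $O(\log^{2} (sU))$ minimum-cost flow computations on $O(Ts \log s)$ arcs and $(m + Ts) \log^{O(1)}(sU)$ further time.  The two flow algorithms quoted above then give Theorem \ref{t:main}(c).

The saving over matching algorithms comes from the sparsity of the network.  The halving step is a form of iterative refinement in the spirit of \cite{Adil19}, and we claim no novelty for it.  We include it because the convex flow results of \cite{Chen22} require suitable barrier functions, whereas our profits are given by tables.

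\section{Pricing}\label{s:pricing}

An optimal allocation can be implemented truthfully with VCG payments.  Assume in this section that $m > s$, which always holds if ads of quality zero have been added.  Let $S^{*}$ be the optimal welfare and let $S_{-i}$ be the optimal welfare without advertiser $i$.  If $p_{i}$ is this advertiser's click probability in the chosen allocation, then the expected VCG payment is
\begin{equation}\label{eq:vcg}
S_{-i} - (S^{*} - b_{i} p_{i}).
\end{equation}
This is zero for ads that are not shown, so $s$ further runs of the allocation algorithm give all payments.  Without externalities these runs are unnecessary:

\begin{theorem}\label{t:vcg}  Suppose that $\lambda = 0$.  If $T \leq 2$, then an optimal allocation and all VCG payments can be computed in time $O(m + s \log s)$ for arbitrary real data.  If $T$ is arbitrary and the data have precision $U$, they can be computed within the bounds of Theorem \ref{t:main}(c).
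\end{theorem}

One might hope for the same result with externalities.  However, removing an advertiser then changes the level of welfare, and with it the order of the other ads.  To show that this is a real obstacle, we use the 3SUM problem.  Here one is given sets $X$, $Y$, and $C$ of $k$ integers each in $[-k^{4}, k^{4}]$, and must decide whether $y - x \in C$ for some $x \in X$ and $y \in Y$.  The 3SUM conjecture states that there is no $\epsilon > 0$ for which a randomized algorithm with words of $O(\log k)$ bits solves this problem in time $O(k^{2 - \epsilon})$ (see \cite{Williams18}).

\begin{theorem}\label{t:hard}  Under the 3SUM conjecture, there is no $\epsilon > 0$ for which an optimal allocation and all exact VCG payments can be computed in expected time $O(s^{2 - \epsilon})$.  This holds even if $T = 1$, $\lambda = 1$, $m = s + 1$, and the data have polynomial precision.
\end{theorem}

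\begin{proof}  Given an instance of 3SUM, let $R = k^{4} + 1$ and $N = 3k$.  Let $\theta_{1}, \ldots, \theta_{N}$ list the numbers $c - \frac{1}{2}$, $c$, and $c + \frac{1}{2}$ for all $c \in C$.  Put
\[
M = 4NR, \qquad Z = (N-1)M - \sum_{l=1}^{N} \theta_{l}, \qquad \mu = \frac{1}{100kR}.
\]
The auction has $N$ large ads, the $i^{th}$ of which has quality $1$ and bid $N(M - \theta_{i})$.  It also has $2k$ small ads.  Each $x \in X$ gives a small ad with quality $\mu$ and bid $Z + 4R + x$, and each $y \in Y$ gives one with quality $2\mu$ and bid $Z + 2R + y/2$.  There are $s = 5k - 1$ positions.  The first $N - 1$ have weight $1$, and the rest have weights $\frac{2k}{2k}, \frac{2k-1}{2k}, \ldots, \frac{1}{2k}$.  All bids are positive and the precision is polynomial, so the payments are ratios of integers with $O(\log k)$ bits.

Consider the scores $q_{i}(b_{i} - S)$ at $S = Z + u$, where $|u| \leq R$.  Large ad $i$ has score $M - N\theta_{i} + \sum_{l} \theta_{l} - u \geq M - (2N+1)R \geq 1$.  The small ads have scores $\mu(4R + x - u)$ and $\mu(4R + y - 2u)$.  Denote these by $a_{1}(u), \ldots, a_{2k}(u)$.  They lie in $(0, 7R\mu]$, so they are less than $1$.

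If large ad $i$ is removed, the linear problem is therefore solved by placing the other large ads first and the small ads after them in order of score.  The $r^{th}$ best small ad receives weight $(2k - r + 1)/(2k)$, so the small ads contribute
\[
\psi(u) = \frac{1}{2k} \bigg( \sum_{r} a_{r}(u) + \sum_{r < r'} \max \{a_{r}(u), a_{r'}(u)\} \bigg).
\]
This function does not depend on $i$, and $0 < \psi(u) \leq 14kR\mu = 0.14$.  It is convex and piecewise linear.  Two scores from the same set are parallel, while the scores for $x$ and $y$ cross at $u = y - x$.  Hence the kinks of $\psi$ in $(-R,R)$ are exactly the differences $y - x$ in that interval.

For the auction without large ad $i$, the left side of (\ref{eq:root}) at $S = Z + u$ is
\[
\sum_{l \neq i} \big( N(M - \theta_{l}) - S \big) + \psi(u) - S = N(\theta_{i} - u) + \psi(u).
\]
This is positive at $u = \theta_{i}$, and it is negative at $u = \theta_{i} + \frac{1}{10}$ because $N \geq 3$.  Its root is $u_{i} = S_{-i} - Z$, so
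\[
\theta_{i} < u_{i} < \theta_{i} + \tfrac{1}{10} \qquad \text{and} \qquad \psi(u_{i}) = N(u_{i} - \theta_{i}).
\]
From the allocation and the payments, (\ref{eq:vcg}) gives every $S_{-i}$, and hence every point $(u_{i}, \psi(u_{i}))$, in total time $O(k)$.

Fix $c \in C$, and let $u' < u'' < u'''$ be the three roots associated with it.  The only integer in $(u', u''')$ is $c$.  By convexity, the three corresponding points on the graph of $\psi$ are collinear if and only if $\psi$ has no kink in $(u', u''')$, that is, if and only if $c$ is not a difference $y - x$.  So $k$ collinearity tests decide the instance of 3SUM.  Since $s < 5k$, the theorem follows.  \qed
\end{proof}

For $T \leq 2$, $m = O(s)$, and polynomial precision, applying Theorem \ref{t:main}(b) once for each winner gives all payments in time $O(s^{2} \log^{2} s)$.  Under the 3SUM conjecture, Theorem \ref{t:hard} shows that the exponent in this bound cannot be lowered when there are externalities.

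\section{Conclusions}

We have shown that, for data of polynomial precision, logit externalities and any number of ad types can be handled together and exactly in near-linear expected time.  With two types and no externalities, both the optimal allocation and its VCG payments are as cheap as sorting, even for real data.  With externalities, exact VCG pricing is harder than allocation unless the 3SUM conjecture fails.  These gains are asymptotic, so they are more relevant to long feeds than to pages with a handful of positions.

Some questions remain open.  Our bounds with externalities, and those for three or more types, depend on the precision of the data, and it would be interesting to remove this dependence.  We have also not addressed how quickly one can compute the generalized second prices proposed in \cite{Hummel14}, or approximate VCG payments, to which Theorem \ref{t:hard} does not apply.

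\newpage

\section*{Appendix - Omitted Proofs}

\textbf{Proof of Observation \ref{o:ratio}:}  We follow \cite{Dinkelbach67} and \cite{Radzik92}.  Start with any allocation $\sigma_{0}$, and write $A_{r}$, $D_{r}$, and $S_{r}$ for the values of $A$, $D$, and $S$ at $\sigma_{r}$.  For $r \geq 1$, let $\sigma_{r}$ solve the linear problem with scores $q_{i}(b_{i} - \lambda S_{r-1})$.  Then $\sigma_{r}$ maximizes $A(\sigma) - S_{r-1} D(\sigma)$, so $h_{r} \equiv A_{r} - S_{r-1} D_{r} \geq 0$.  If $h_{r} = 0$, then no allocation has welfare above $S_{r-1}$, and we return $\sigma_{r-1}$.

Otherwise $S_{r} - S_{r-1} = h_{r}/D_{r}$, and the choice of $\sigma_{r}$ gives
\[
h_{r} \geq A_{r+1} - S_{r-1} D_{r+1} = h_{r+1} + h_{r} \frac{D_{r+1}}{D_{r}}.
\]
So the non-negative numbers $h_{r+1}/h_{r}$ and $D_{r+1}/D_{r}$ sum to at most one, and therefore $h_{r+1} D_{r+1} \leq h_{r} D_{r}/4$.

Let $K = 1 + sU^{3}$.  All $A_{r}$ and $D_{r}$ are multiples of $U^{-3}$ in $[0,K]$, and $D_{r} \geq 1$.  Thus $h_{1} D_{1} \leq K^{2}$, while $h_{r} = (A_{r} D_{r-1} - A_{r-1} D_{r})/D_{r-1}$ is either zero or at least $1/(KU^{6})$.  The method therefore stops after $O(\log (sU))$ iterations.  Finally, multiplying the scores by $U^{5} D_{r-1}$ and the position weights by $U$ gives an equivalent linear problem with integer data of magnitude $(sU)^{O(1)}$.  \qed

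\bigskip

\noindent \textbf{Proof of Theorem \ref{t:vcg}:}  Let $\sigma$ be the optimal allocation obtained from the linear problem with scores $v_{i} = b_{i} q_{i}$.  It ranks the ads of each type by score.  Since the scores are non-negative and $m > s$, the requirement that all positions be filled changes neither $S^{*}$ nor any $S_{-i}$.  We may thus apply the theorem of \cite{Leonard83}: in an assignment market with unit demands there is a least vector of competitive equilibrium prices supporting an optimal assignment, and each winner's VCG payment is the price of its position in this vector.

Let $c_{j} \geq 0$ be the largest value $v_{i} n_{\tau(i),j}$ that an ad not shown has for position $j$.  Only the best such ad of each type matters, so all $c_{j}$ can be found in time $O(m + Ts)$.  Prices $P$ support $\sigma$ if and only if no winner pays more than its value and, for all $j$ and $l$,
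\begin{equation}\label{eq:prices}
P_{j} \geq c_{j}, \qquad P_{j} \geq P_{l} + v_{\sigma(l)} (n_{t,j} - n_{t,l}) \quad \text{where } t = \tau(\sigma(l)).
\end{equation}
System (\ref{eq:prices}) is therefore feasible.  Its least solution consists of the longest-path distances from a root in the graph with an arc of length $c_{j}$ from the root to $j$ and an arc of length $v_{\sigma(l)} (n_{t,j} - n_{t,l})$ from $l$ to $j$.  The omitted conditions are upper bounds on prices, so this least solution satisfies them too.  It is thus the vector of VCG payments.

Most of the inequalities are redundant, for the same reason that tight edges do not cross in \cite{Colini20}.  Suppose that a position $l'$ strictly between $l$ and $j$ also holds an ad of type $t$.  Then $(v_{\sigma(l')} - v_{\sigma(l)})(n_{t,j} - n_{t,l'}) \geq 0$, because both factors are at most zero if $l < l' < j$ and at least zero if $j < l' < l$.  Adding the inequality from $l$ to $l'$ and the inequality from $l'$ to $j$ therefore implies the one from $l$ to $j$.

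Let $I_{l}$ be the closed interval that runs from the preceding position of the same type as $l$ (or from $1$ if there is none) to the next such position (or to $s$ if there is none).  By induction on $|j - l|$, we need only keep the inequalities from $l$ to positions $j \in I_{l}$.  Each position lies in at most three intervals of each type, so $O(Ts)$ inequalities remain.

Suppose that $T \leq 2$.  Eliminate the variables $P_{l}$ in increasing order of the right endpoints of their intervals.  To eliminate $P_{l}$, combine each lower bound on it with each upper bound on it.  Keep only the strongest constant lower bound for each variable and the strongest inequality for each ordered pair of distinct variables.  Initially two variables share an inequality only if their intervals meet.  As long as this holds, every remaining variable that shares an inequality with the next variable $P_{l}$ has an interval containing the right endpoint of $I_{l}$.  So there are at most five such variables, their intervals meet one another, and the property is preserved.  If each inequality is stored with whichever of its variables is eliminated first, an elimination takes constant time.

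Each elimination projects the solution set onto the remaining variables, and so it preserves their least values.  We recover the least solution by visiting the variables in reverse order and setting each equal to the largest of the lower bounds it had when it was eliminated.  This takes time $O(s)$ in all.

For arbitrary $T$ and precision $U$, multiply the lengths of the $O(Ts)$ remaining arcs by $U^{3}$ to make them integers.  Give every arc capacity $s$, and find a flow of maximum total length that sends one unit from the root to each position.  Let $P$ be the longest-path distances, with distance zero at the root.  The total length of any such flow is $\sum_{j} P_{j}$ minus the sum over arcs of the flow times the slack in the corresponding inequality.  A tree of longest paths attains $\sum_{j} P_{j}$, so an optimal flow uses only arcs with no slack.  Every position is reachable from the root along arcs that carry flow, and one search along these arcs recovers $P$.  The payments thus cost a single additional minimum-cost flow computation, which is within the bounds of Theorem \ref{t:main}(c).  \qed

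\end{document}
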